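\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\caR}{\mathcal{R}}
\newcommand{\Jsig}{J_{\mathrm{sig}}}
\newcommand{\Csig}{C_{\mathrm{sig}}}

\title{A Short Proof of Adaptivity via Over-Parameterization\\ in Sequence Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel method converges slowly when its eigenvalues are ordered differently from the coefficients of the target.
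Li and Lin showed that, in the sequence model, an early-stopped over-parameterized gradient flow overcomes this misalignment, and that extra layers improve the error bound.
We give one short, self-contained proof of their two-layer and multi-layer theorems.
It consists of two differential inequalities, each valid along the whole trajectory, and one exponential moment of the noise.
It uses no hitting times, no training stages and no case distinction on the depth.
The same argument gives an explicit constant for the stopping time and widens the admissible eigenvalue decay rates from $\gamma>1$ to $\gamma>1/2$, which is the largest possible range.
\end{abstract}

\section{Introduction}

Very wide neural networks train like kernel methods with a fixed kernel \citep{jacot2018}, and the generalization error of such methods is well understood \citep{yao2007}.
A fixed kernel, however, decides in advance the order in which the components of the target are learned.
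To explain how training can do better, one needs a model in which this order responds to the data.

Diagonal over-parameterization is among the simplest such models: each coefficient is written as a product of trainable factors.
With early stopping, it achieves optimal rates in sparse linear regression under suitable conditions \citep{vaskevicius2019,li2021,zhao2022}.
\citet{lilin2024} brought it to the non-parametric sequence model, where some of the factors act as trainable eigenvalues.
Their main theorems give a nearly oracle error bound, even when the initial eigenvalues are badly ordered.

Their proof has two separate parts.
The two-layer flow is compared with a logistic equation.
The deeper flow is followed through several stages, whose lengths are estimated case by case.
In this work, we show that the stages are unnecessary and that one argument covers every depth.
The complete proof consists of Lemma~\ref{lem:flow} and Section~\ref{subsec:proof-main}, and it relies on no outside result beyond elementary calculus.

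\subsection{Our contributions}

\paragraph{One inequality for the signal.}
At every depth, the flow is at least as fast as a logistic flow.
Integrating this inequality once replaces the estimates of the escape time, of the time to reach half of the signal, and of the final convergence.

\paragraph{One inequality for the noise.}
A crude bound on the extra layers, valid for all time, shows that a normalized observation $z$ is amplified by at most $\exp(o(z^2))$.
Sub-Gaussian noise integrates such a factor.
Hence we never need to know when the extra layers leave their initial scale.

\paragraph{The full theorem, with weaker hypotheses.}
We recover the bounds of \citet{lilin2024} in expectation and without any additional logarithm.
The proof also allows every decay rate $\gamma>1/2$, and it shows that the depth-dependent term in the bound cannot be improved.

\subsection{Notations}
For non-negative quantities, $u\lesssim v$ means $u\le Cv$ with $C$ independent of the noise level $\epsilon$ and of the index $j$, and $u\asymp v$ means $u\lesssim v\lesssim u$.
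The cardinality of a set $S$ is $|S|$, and $\max\emptyset=0$.

\section{Limitations of Fixed Eigenvalues}

\paragraph{The sequence model}
We observe
\begin{equation}\label{eq:model}
  z_j=\theta_j^*+\xi_j,\qquad j\ge1,
\end{equation}
where $\bm\theta^*=(\theta_j^*)_{j\ge1}$ is square summable.
The noise variables may be dependent, and each is $\epsilon^2$-sub-Gaussian.
Our upper bound uses only the tail estimate
\begin{equation}\label{eq:tail}
  \bbP\{|\xi_j|\ge u\}\le 2e^{-u^2/(2\epsilon^2)},\qquad u\ge0 .
\end{equation}
An estimator $\hat{\bm\theta}$ has generalization error $\caR(\hat{\bm\theta};\bm\theta^*)=\sum_j(\hat\theta_j-\theta_j^*)^2$.

Given eigenvalues $\lambda_j>0$, the analogue of kernel gradient flow writes $\theta_j=\lambda_j^{1/2}\beta_j$ and trains only $\beta_j$, starting from zero.
Its output $(1-e^{-\lambda_jt})z_j$ fits the components in the order of the $\lambda_j$, wherever the signal lies.
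The following example from \citet{lilin2024} shows the cost.

\begin{example}[Misalignment]\label{ex:mis}
Let $p>0$ and $q\ge1$.
Suppose that $\bm\theta^*$ is supported on distinct indices $\ell(k)\asymp k^q$, with $|\theta^*_{\ell(k)}|\asymp k^{-(p+1)/2}$.
If $\lambda_j\asymp j^{-\gamma}$, then fitting the first $k$ non-zero coefficients requires fitting about $k^q$ components.
Balancing the variance $\epsilon^2k^q$ against the squared bias $k^{-p}$ leads to the rate $\epsilon^{2p/(p+q)}$.
An oracle that knows the support attains $\epsilon^{2p/(p+1)}$.
\end{example}

\section{Adapting the Eigenvalues at Any Depth}

\subsection{Over-parameterized gradient flow}

Fix an integer $D\ge0$.
Following \citet{lilin2024}, put $\theta_j=a_jb_j^D\beta_j$ and $L_j=\frac12(\theta_j-z_j)^2$, and train all the factors:
\begin{equation}\label{eq:flow}
\begin{gathered}
  \dot a_j=-\partial_{a_j}L_j,\qquad \dot b_j=-\partial_{b_j}L_j,\qquad \dot\beta_j=-\partial_{\beta_j}L_j,\\
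  a_j(0)=\lambda_j^{1/2},\qquad b_j(0)=b_0>0,\qquad \beta_j(0)=0 .
\end{gathered}
\end{equation}
The case $D=0$ is the two-layer model $\theta_j=a_j\beta_j$.
There $b_0$ has no effect on the estimator, and we set $b_0=\epsilon^{1/2}$ to keep the notation uniform.

The error bound involves the number of large coefficients and the energy of the small ones:
\[
  \Jsig(\delta)=\{j:|\theta_j^*|\ge\delta\},\qquad
  \Phi(\delta)=|\Jsig(\delta)|,\qquad
  \Psi(\delta)=\sum_{j\notin\Jsig(\delta)}(\theta_j^*)^2 .
\]
The benchmark $\epsilon^2\Phi(\epsilon)+\Psi(\epsilon)$ is the ideal risk of \citet{donoho1994}.
The only condition on the signal is Assumption~1 of \citet{lilin2024}.

\begin{assumption}\label{assu:span}
For some $\kappa\ge0$ and $\Csig>0$, we have $\max\Jsig(\delta)\le\Csig\,\delta^{-\kappa}$ for every $\delta>0$.
\end{assumption}

\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}, suppose that Assumption~\ref{assu:span} holds.
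Let $D\ge0$ be an integer, let $\lambda_j\asymp j^{-\gamma}$ with $\gamma>1/2$, and let $b_0\asymp\epsilon^{1/(D+2)}$.
Take any constants $0<B_1\le B_2$ and $\rho\ge1$ with $\rho B_1\ge2\gamma\kappa$.
If $B_1\epsilon^{-1}\le b_0^Dt\le B_2\epsilon^{-1}$, then the estimator $\hat{\bm\theta}=(\theta_j(t))_{j\ge1}$ given by \eqref{eq:flow} satisfies
\begin{equation}\label{eq:main}
  \E\caR(\hat{\bm\theta};\bm\theta^*)\lesssim
  \epsilon^2\Big[\Phi(\epsilon)+\epsilon^{-\frac{2}{D+2}\frac1\gamma}\Big]+\Psi\big(\rho\,\epsilon\ln(1/\epsilon)\big)
\end{equation}
for all sufficiently small $\epsilon$.
The hidden constant depends only on $D,\gamma,B_1,B_2$ and the constants in the two relations $\asymp$.
\end{theorem}

Taking $\rho=1$ and any positive $B_1\ge2\gamma\kappa$ gives Theorem~3.1 of \citet{lilin2024} when $D=0$, and their Theorem~3.2 when $D\ge1$.

\subsection{Discussion of the results}

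\paragraph{Adaptive choice of the stopping time}
The parameter $\rho$ appears only in the bound, so one can choose $B_1$ without knowing $\kappa$.
In Example~\ref{ex:mis}, we have $\kappa=2q/(p+1)$, $\Phi(\delta)\lesssim\delta^{-2/(p+1)}$ and $\Psi(\delta)\lesssim\delta^{2p/(p+1)}$.
If $\gamma>1/2$ and $\gamma\ge(p+1)/(D+2)$, then \eqref{eq:main} gives
\[
  \E\caR(\hat{\bm\theta};\bm\theta^*)\lesssim\big(\epsilon\ln(1/\epsilon)\big)^{\frac{2p}{p+1}}
  \qquad\text{for}\qquad t=c\,\epsilon^{-\frac{2D+2}{D+2}} .
\]
This is the rate in Corollary~3.3 of \citet{lilin2024}, and it holds for every fixed $c>0$.

\paragraph{Effect of the depth}
The depth enters the order of \eqref{eq:main} only through the middle term, which counts the components with $\lambda_j\gtrsim b_0^2$.
The flow fits these components even when they are pure noise, so the term is unavoidable.

\begin{proposition}\label{prop:sharp}
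Let $\bm\theta^*=\bm0$, $\xi_j\sim N(0,\epsilon^2)$ and $\lambda_j\asymp j^{-\gamma}$ with $\gamma>0$.
With $b_0$ and $t$ as in Theorem~\ref{thm:main}, we have
$\E\caR(\hat{\bm\theta};\bm0)\gtrsim\epsilon^{2}\epsilon^{-\frac{2}{D+2}\frac1\gamma}$ for small $\epsilon$.
If $\gamma\le1/2$, then $\E\caR(\hat{\bm\theta};\bm0)=\infty$.
\end{proposition}

\paragraph{Comparison with previous works}
The only earlier proof of these bounds that we know is the original one \citep[Appendices D--F]{lilin2024}.
The two proofs compare as follows.
\begin{itemize}
  \item \textbf{Shared ingredients:}
  From that paper we take the conservation laws, the idea of a logistic comparison (used there for $D=0$), the bound $|\beta|^{D+2}\lesssim|z|$ (used there in the last stage of convergence), and the comparison of $|\xi_j|$ with $|\theta_j^*|$.
  Everything we need is derived again below.
  \item \textbf{Signal components:}
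  For $D\ge1$, their Lemma~D.3 follows three stages of training.
  It distinguishes $\lambda_j^{1/2}\le b_0/\sqrt D$ from the opposite case, and $D=1$ from $D>1$.
  The resulting hitting times are then checked against $t$.
  Here the single inequality \eqref{eq:logistic} does this work.
  \item \textbf{Noise components:}
  Their Lemma~D.2 controls the flow only up to an exit time.
  The error analysis therefore needs a truncation event for each component, a truncated moment bound, and a separate summation over the exceptional events.
  Our bound \eqref{eq:noise} holds for all observations and all times, so these steps disappear.
\end{itemize}

\subsection{Proof outline}

\paragraph{Equation analysis}
By homogeneity, we can normalize $b_0$ to $1$.
The noise level and the stopping time $T$ are then of order one, and each component has a single parameter $\mu=\lambda/(2b_0^2)$.
For an observation $z>0$, the conservation laws give
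\[
  \dot\theta\ge(\mu+\theta)(z-\theta)\qquad\text{and}\qquad \dot a\le zM(z)\,a,
\]
where $M(z)=o(z)$ as $z\to\infty$.
Integration yields $z-\theta\lesssim\mu^{-1}e^{-Tz/2}$ and $\theta\lesssim\mu\, e^{o(z^2)}$.
This is Appendix~\ref{sec:flow}.

\paragraph{The generalization error}
In these units, the first bound shows that a component has risk $O(1)$ once $\mu e^{T|\theta^*|/2}\ge1$.
The second shows that every component has risk $O((\theta^*)^2+\mu^2)$.
Summing over the components proves the theorem.
This is Appendix~\ref{sec:proofs}.

\section{Conclusion and Future Work}

The error bounds of \citet{lilin2024} follow from two global estimates on a scalar flow, and the same two estimates serve at every depth.
Our proof uses the fact that the components evolve separately.
In kernel regression with random design they are coupled \citep{lilin2025a}, and it would be interesting to find a version of Lemma~\ref{lem:flow} that tolerates this coupling.
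Another question is how the error behaves when $D$ grows as $\epsilon\to0$, since our constants depend on $D$.

\begin{thebibliography}{99}

\bibitem[Donoho and Johnstone(1994)]{donoho1994}
D.~L. Donoho and I.~M. Johnstone.
Ideal spatial adaptation by wavelet shrinkage.
\emph{Biometrika}, 81(3):425--455, 1994.

\bibitem[Du et~al.(2018)]{du2018}
S.~S. Du, W.~Hu, and J.~D. Lee.
Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced.
In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Huang et~al.(2025)]{huang2025}
D.~Huang, Z.~Li, Y.~Li, and Q.~Lin.
Alignment-sensitive minimax rates for spectral algorithms with learned kernels.
arXiv:2509.20294, 2025.

\bibitem[Jacot et~al.(2018)]{jacot2018}
A.~Jacot, F.~Gabriel, and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks.
In \emph{Advances in Neural Information Processing Systems}, 2018.

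\bibitem[Li et~al.(2021)]{li2021}
J.~Li, T.~V. Nguyen, C.~Hegde, and R.~K.~W. Wong.
Implicit sparse regularization: The impact of depth and early stopping.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Li and Lin(2024)]{lilin2024}
Y.~Li and Q.~Lin.
Improving adaptivity via over-parameterization in sequence models.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2409.00894.

\bibitem[Li and Lin(2025a)]{lilin2025a}
Y.~Li and Q.~Lin.
Diagonal over-parameterization in reproducing kernel Hilbert spaces as an adaptive feature model: Generalization and adaptivity.
arXiv:2501.08679, 2025.

\bibitem[Li and Lin(2025b)]{lilin2025b}
Y.~Li and Q.~Lin.
Supporting evidence for the adaptive feature program across diverse models.
arXiv:2511.09425, 2025.

\bibitem[Min et~al.(2021)]{min2021}
H.~Min, S.~Tarmoun, R.~Vidal, and E.~Mallada.
Convergence and implicit bias of gradient flow on overparametrized linear networks.
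arXiv:2105.06351, 2021.

\bibitem[Min et~al.(2023)]{min2023}
H.~Min, R.~Vidal, and E.~Mallada.
On the convergence of gradient flow on multi-layer linear models.
In \emph{International Conference on Machine Learning}, 2023.

\bibitem[Saxe et~al.(2014)]{saxe2014}
A.~M. Saxe, J.~L. McClelland, and S.~Ganguli.
Exact solutions to the nonlinear dynamics of learning in deep linear neural networks.
In \emph{International Conference on Learning Representations}, 2014.

\bibitem[Va\v{s}kevi\v{c}ius et~al.(2019)]{vaskevicius2019}
T.~Va\v{s}kevi\v{c}ius, V.~Kanade, and P.~Rebeschini.
Implicit regularization for optimal sparse recovery.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Yao et~al.(2007)]{yao2007}
Y.~Yao, L.~Rosasco, and A.~Caponnetto.
On early stopping in gradient descent learning.
\emph{Constructive Approximation}, 26(2):289--315, 2007.

\bibitem[Zhao et~al.(2022)]{zhao2022}
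P.~Zhao, Y.~Yang, and Q.-C. He.
High-dimensional linear regression via implicit regularization.
\emph{Biometrika}, 109(4):1033--1046, 2022.

\end{thebibliography}

\appendix

\section{Additional related works}

\paragraph{Dynamics of linear networks}
The conservation of differences of squared weights is a standard tool \citep{saxe2014,du2018}, and the logistic equation for a balanced two-layer network appears in \citet{saxe2014}.
\citet{min2021,min2023} bound the instantaneous convergence rate of a linear network from below in terms of the imbalance and the product of its weights.
Inequality \eqref{eq:logistic} is an elementary bound of this kind.

\paragraph{The adaptive kernel perspective}
\citet{lilin2025a} extend the method to kernel regression from samples, with high-probability bounds that carry additional factors.
\citet{lilin2025b} and \citet{huang2025} study the flow \eqref{eq:flow} through measures of how well the learned eigenvalues align with the signal.
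These results are different from Theorem~\ref{thm:main}, and we do not reprove them.

\section{Analysis of the gradient flow}\label{sec:flow}

Consider one component $\theta=ab^D\beta$, normalized so that $b$ starts at $1$.
For $z\in\R$ and $\mu>0$, its flow is
\begin{equation}\label{eq:scalar}
\begin{gathered}
  \dot a=b^D\beta\,(z-\theta),\qquad \dot b=Dab^{D-1}\beta\,(z-\theta),\qquad \dot\beta=ab^D(z-\theta),\\
  a(0)=\sqrt{2\mu},\qquad b(0)=1,\qquad\beta(0)=0 .
\end{gathered}
\end{equation}
For $u\ge0$, define the non-decreasing functions
\[
  M(u)=\big(1+Du^{\frac2{D+2}}\big)^{D/2},\qquad G_T(u)=2M(u)\,e^{2TuM(u)} .
\]

\begin{lemma}\label{lem:flow}
The solution of \eqref{eq:scalar} exists for all positive times.
For every $T>0$, it satisfies $|\theta(T)|\le|z|$ and
\begin{align}
  |z-\theta(T)|&\le\frac{4}{\mu T^2}\,e^{-T|z|/2},\label{eq:signal}\\
  |\theta(T)|&\le\mu\,G_T(|z|).\label{eq:noise}
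\end{align}
\end{lemma}

\begin{proof}
The flow is stationary if $z=0$, and it is invariant under $(z,\beta)\mapsto(-z,-\beta)$.
So let $z>0$.
Since $a\dot a=\beta\dot\beta$ and $b\dot b=D\beta\dot\beta$, we have
\[
  a^2=2\mu+\beta^2,\qquad b^2=1+D\beta^2 .
\]
By continuity, $a>|\beta|$ and $b\ge1$, and also $b^D\ge|\beta|^D$.
The chain rule gives $\dot\theta=K(z-\theta)$, where $K=\|\nabla_{a,b,\beta}\,\theta\|^2\ge a^2b^{2D}$.
Hence $z-\theta(s)=z\exp(-\int_0^sK)$, so that $0\le\theta<z$ and $\beta\ge0$.
It follows that $\beta^{D+2}\le\theta<z$.
Thus the solution is bounded, so it exists for all positive times, and
\[
  1\le b^D\le M(z).
\]

For \eqref{eq:signal}, note that $a^2=\mu+\frac12(a^2+\beta^2)\ge\mu+a\beta$.
Therefore $K\ge b^{2D}(\mu+a\beta)\ge\mu+\theta$, that is,
\begin{equation}\label{eq:logistic}
  \dot\theta\ge(\mu+\theta)(z-\theta).
\end{equation}
Equivalently, $\ln\frac{\mu+\theta}{z-\theta}$ has derivative at least $\mu+z$.
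Its initial value is $\ln\frac\mu z$, so
\[
  z-\theta(T)\le\frac{z\,(\mu+\theta(T))}{\mu}\,e^{-(\mu+z)T}
  \le\frac{(\mu+z)^2}{\mu}\,e^{-(\mu+z)T}
  \le\frac4{\mu T^2}\,e^{-Tz/2}.
\]
The last step uses $y^2\le e^y$ at $y=(\mu+z)T/2$.

For \eqref{eq:noise}, note that $\dot a=b^D\beta(z-\theta)\le zM(z)\,a$.
Hence $a(T)^2\le2\mu\,e^{2TzM(z)}$, and so $\theta(T)\le M(z)\,a(T)^2\le\mu\,G_T(z)$.
\end{proof}

\section{Main proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof-main}

\paragraph{Normalization}
Put
\[
  \eta=b_0^{D+2}\asymp\epsilon,\qquad T=\eta\,b_0^Dt\asymp1,\qquad \mu_j=\frac{\lambda_j}{2b_0^2},\qquad
  (x_j,\zeta_j,\hat x_j)=\frac1\eta\,(\theta_j^*,\xi_j,\hat\theta_j).
\]
The curve $s\mapsto b_0^{-1}(a_j,b_j,\beta_j)(s/b_0^{2D+2})$ solves \eqref{eq:scalar} with $\mu=\mu_j$ and $z=x_j+\zeta_j$, and its output at time $T$ is $\hat x_j$.

The noise will enter only through
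\[
  W_j=|\zeta_j|+4T^{-2}e^{T|\zeta_j|/2}+G_T(2|\zeta_j|).
\]
Let $\alpha=1+\frac D{D+2}$.
Since $uM(u)\lesssim1+u^\alpha$, $T\asymp1$ and $\eta\asymp\epsilon$, we have $W_j\le\exp(C+C|\xi_j/\epsilon|^\alpha)$ for a constant $C$.
As $\alpha<2$, the tail bound \eqref{eq:tail} gives
\begin{equation}\label{eq:moment}
  \E W_j^2\lesssim\E\,e^{\xi_j^2/(4\epsilon^2)}\le1+\int_1^\infty2v^{-2}\,dv=3 .
\end{equation}

\paragraph{The signal term}
Let $\nu=\rho\,\epsilon\ln(1/\epsilon)$, which is at least $\epsilon$ for small $\epsilon$, and let
$S=\Jsig(\nu)\cup\{j:\mu_j\ge1\}$.
We claim that $\mu_je^{T|x_j|/2}\ge1$ for all $j\in S$.
This is clear if $\mu_j\ge1$.
If $j\in\Jsig(\nu)$, then Assumption~\ref{assu:span} gives $j\le\Csig\,\epsilon^{-\kappa}$.
Since $\lambda_j\asymp j^{-\gamma}$ and $b_0\to0$, all these $j$ satisfy $\mu_j\ge\epsilon^{\gamma\kappa}$ once $\epsilon$ is small.
The claim then follows from
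\[
  \tfrac12T|x_j|=\tfrac12b_0^Dt\,|\theta_j^*|\ge\tfrac12\rho B_1\ln(1/\epsilon)\ge\gamma\kappa\ln(1/\epsilon).
\]
Now \eqref{eq:signal} and $|x_j+\zeta_j|\ge|x_j|-|\zeta_j|$ yield
\begin{equation}\label{eq:in}
  |\hat x_j-x_j|\le|\zeta_j|+\frac{4}{T^2}\,\frac{e^{T|\zeta_j|/2}}{\mu_je^{T|x_j|/2}}\le W_j
  \qquad\text{for }j\in S.
\end{equation}

\paragraph{The noise term}
If $|\zeta_j|\le|x_j|$, then $|\hat x_j|\le|x_j+\zeta_j|\le2|x_j|$.
Otherwise $|x_j+\zeta_j|\le2|\zeta_j|$, and \eqref{eq:noise} gives $|\hat x_j|\le\mu_jW_j$.
Hence
\begin{equation}\label{eq:out}
  |\hat x_j-x_j|\le3|x_j|+\mu_jW_j\qquad\text{for every }j.
\end{equation}

\paragraph{Summation}
Use \eqref{eq:in} on $S$ and \eqref{eq:out} outside $S$.
By \eqref{eq:moment} and $\eta\asymp\epsilon$,
\[
  \E\caR(\hat{\bm\theta};\bm\theta^*)
  \lesssim\epsilon^2|S|+\sum_{j\notin S}\big[(\theta_j^*)^2+\epsilon^2\mu_j^2\big]
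  \le\epsilon^2\Phi(\nu)+\Psi(\nu)+\epsilon^2\sum_{j\ge1}\min(1,\mu_j^2).
\]
Here $\Phi(\nu)\le\Phi(\epsilon)$.
Finally, $\mu_j\asymp(N/j)^\gamma$ with $N=\epsilon^{-\frac2{D+2}\frac1\gamma}$, so
\[
  \sum_{j\ge1}\min(1,\mu_j^2)\lesssim\int_0^\infty\min\big(1,(N/v)^{2\gamma}\big)\,dv=\frac{2\gamma}{2\gamma-1}\,N .
\]
This proves \eqref{eq:main}. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Keep the normalization above.
For $z>0$, inequality \eqref{eq:logistic} implies $\dot\theta\ge\mu(z-\theta)$.
By symmetry, $|\theta(T)|\ge(1-e^{-\mu T})|z|$ for every $z$.
Since $1-e^{-\mu T}\ge(1-e^{-T})\min(1,\mu)$ and $T\asymp1$, we obtain
\[
  \E\caR(\hat{\bm\theta};\bm0)\gtrsim\epsilon^2\sum_{j\ge1}\min(1,\mu_j^2)
  \asymp\epsilon^2\sum_{j\ge1}\min\big(1,(N/j)^{2\gamma}\big).
\]
The last sum is at least $\lfloor N\rfloor$, and it diverges if $\gamma\le1/2$. \qed

\end{document}
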